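# Sharp bounds for separation via polyhedral conic functions

Claude

*Autonomous unpublished manuscript*

We study how many convex polyhedral conic functions are needed for their pointwise minimum to separate disjoint sets $A,B\subset\mathbb R^n$ of $m$ and $p$ points. The theorem of Gasimov and Ozturk gives at most $m$ functions. It is shown that, with unrestricted vertices, the exact worst-case number is $\min\{m,p+1\}$. A greedy algorithm with vertices in $A$, polynomial for fixed $n$, is then proposed. Let $n\ge2$ be fixed and let $N=m+p$ points be drawn independently from uniformly bounded densities on the unit cube. With probability tending to one, the algorithm separates every partition of these points in at most $(\ln\binom Nm+o(N))/((n-1)\ln\ln N)$ iterations. For uniformly distributed points this sublinear bound is asymptotically optimal, including its constant, even among functions with unrestricted vertices.

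*Keywords:* Separability; Polyhedral conic functions; Iteration complexity; Random point sets; Classification

## 1. Introduction

Let $A$ and $B$ be nonempty disjoint subsets of $\mathbb R^n$ with $m$ and $p$ elements, and let $N=m+p$. When no hyperplane separates them, one may look for a piecewise linear separating function, as in the polyhedral separation of Astorino and Gaudioso [1] or the max–min separation of Bagirov [2]. Gasimov and Ozturk [3] used polyhedral conic functions (PCFs), which combine an $l_1$ distance with an affine function. Their main result [3, Theorem 2.3] gives, after at most $m$ linear programs, a minimum of PCFs that is negative on $A$ and positive on $B$. Exchanging the two sets gives at most $p$ functions, which then enclose $B$ instead of $A$. For classes of comparable size both bounds are linear in $N$.

Bagirov *et al.* [4] combined PCFs with max–min separation. Ozturk *et al.* [5] constructed the functions incrementally by nonsmooth optimization, and Ceylan and Ozturk [6] regularized the subproblems. We know of no better bound on the number of PCFs needed for exact separation.

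Related covering problems have been studied for other sets. In the class cover problem [7], $A$ is covered by balls centred in $A$ that avoid $B$. There a known packing argument gives a bound of $p$ times a factor exponential in $n$. Lawrence and Morris [8] and Keller and Perles [9] covered complements of finite sets by arbitrary convex sets, for which the bound $p+1$ is elementary.

The closest work on random data concerns axis-parallel boxes. Chen *et al.* [10] found monochromatic rectangles in every colouring of a random planar set by revealing one coordinate digit by digit. With this method Pach and Tardos [11] showed that, with high probability, every subset containing at most half of $N$ random points in the square is avoided by a rectangle containing $\Omega(\ln\ln N)$ of the points. Jin *et al.* [12] proved that the box-Delaunay graph of random points in $[0,1]^n$ typically has independence number $N/(\ln N)^{n-1+o(1)}$.

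In this paper the theorem of [3] is improved in two ways. First, for arbitrary data, $\min\{m,p+1\}$ PCFs suffice if their vertices may lie outside $A$, and this is the exact worst case (Theorem 2.4).

Second, and this is the main result, we change the choice made at each iteration of the algorithm of [3] while keeping the vertices in $A$. Let $n\ge2$ be fixed and let the points be independent with uniformly bounded densities on $[0,1]^n$. Then, with probability tending to one, the number of iterations is at most
$$\frac{\ln\binom Nm+o(N)}{(n-1)\ln\ln N}$$
simultaneously for all partitions into $A$ and $B$ (Theorem 3.3). For uniform points with classes fixed in advance, we prove a matching lower bound for every minimum of convex PCFs (Theorem 3.4).

The digit exposure in our proof comes from [10, 11], and its application to the last coordinate alone in higher dimensions from [12]. To cover a whole class by simplices with vertices at data points, and to reach the exact constant, we combine it with a density increment argument and Suen's inequality [13].

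Section 2 contains the results for arbitrary data and the algorithm. Random samples are treated in section 3, and section 4 gives conclusions.

## 2. Polyhedral conic functions and a greedy separating algorithm

By a PCF with vertex $a\in\mathbb R^n$ we mean a function
$$g(x)=w'(x-a)+\xi\|x-a\|_1-\gamma,\qquad w\in\mathbb R^n,\ \xi\ge0,\ \gamma\ge1. \tag{1}$$
The subproblems of [3] do not restrict the sign of $\xi$. We impose $\xi\ge0$ throughout, so that the sublevel sets are convex polyhedra, as required in [3, Definition 2.2]. Put $X=A\cup B$.

**Definition 2.1** *$L(A,B)$ is the least number of PCFs whose pointwise minimum is negative on $A$ and positive on $B$. A set $D\subset X$ is called a piece if it is empty, or if some PCF is at most $-1$ on $D$ and at least $1$ on $X\setminus D$.*

**Lemma 2.2** *Let $\emptyset\ne D\subset X$ and $I\subset\{1,\dots,n\}$. Suppose that*
$$f(x)=\sum_{i\in I}|x_i-c_i|+v'x+v_0,\qquad \|v\|_\infty\le1,$$
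*is negative on $D$ and positive on $X\setminus D$. Then $D$ is a piece. If $I=\{1,\dots,n\}$, the PCF can be taken with vertex $c$.*

*Proof* Let $i\notin I$. If $v_i\ge0$, choose $c_i$ below all $i$th coordinates of $X$ and add $|x_i-c_i|-(x_i-c_i)$ to $f$. If $v_i<0$, choose $c_i$ above them and add $|x_i-c_i|+(x_i-c_i)$. The values on $X$ and the condition $\|v\|_\infty\le1$ are preserved.

Now $f(x)=\|x-c\|_1+v'(x-c)+f(c)$, and $c$ is a global minimizer. A large positive multiple $g$ of $f$ has the required values on $X$. It has the form (1), since $\gamma=-g(c)\ge-g(x)\ge1$ for $x\in D$. ■

For $a\in\mathbb R^n$ and $s\in(0,\infty)^n$ define the simplex
$$S(a,s)=\Big\{x:\ x_i\ge a_i\ \text{for all } i,\ \ \sum_{i=1}^n\frac{x_i-a_i}{s_i}\le1\Big\}.$$
A *flat of depth $k-1$* is a set $F=\{x:x_i=c_i,\ i<k\}$.

**Lemma 2.3**

(i) *If $a\in X$, then $X\cap S(a,s)$ is a piece, given by a PCF with vertex $a$.*

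(ii) *Let $F$ be a flat of depth $k-1$, where $k\le n$. Let $\ell$ be a linear function of $x_{k+1},\dots,x_n$, and let $\alpha<\beta$, $t_\alpha$, $t_\beta$ be real numbers. Then the points of $X\cap F$ satisfying*
$$\alpha<x_k<\beta,\quad\text{or}\quad x_k=\alpha,\ \ell(x)<t_\alpha,\quad\text{or}\quad x_k=\beta,\ \ell(x)<t_\beta$$
*form a piece.*

*Proof* (i) The function $\|x-a\|_1-\sum_i(x_i-a_i)$ vanishes for $x\ge a$ and is positive elsewhere. Add $\delta\big(\sum_i(x_i-a_i)/s_i-1-\delta\big)$ to it. Since $X$ is finite, Lemma 2.2 applies for small $\delta>0$.

(ii) After decreasing $t_\alpha,t_\beta$ slightly, we may assume that $\ell$ takes neither value on $X$. For $0<\delta<1$ let
$$\chi(y)=2\max\{(1-\delta)(\alpha-y),\ \delta(y-\beta)\}.$$
This equals $|y-c_k|+(2\delta-1)y+\text{const}$ for some $c_k$. It is negative on $(\alpha,\beta)$, zero at the endpoints and positive elsewhere, and $\chi\ge-2\delta(\beta-\alpha)$. Hence, for small $\delta$, the function $f_0(x)=\sum_{i<k}|x_i-c_i|+\chi(x_k)$ is positive on $X\setminus F$.

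Let $T$ be the affine function with $T(\alpha)=t_\alpha$ and $T(\beta)=t_\beta$. For small $\delta'>0$, the function $f_0(x)+\delta'(\ell(x)-T(x_k))$ has the required signs on $X$ and satisfies the coefficient condition of Lemma 2.2. ■

**Theorem 2.4** *For all nonempty finite disjoint sets $A,B\subset\mathbb R^n$,*
$$L(A,B)\le\min\{m,p+1\}.$$
*For all $n,m,p\ge1$ there are sets for which equality holds.*

*Proof* For a sign vector $\sigma=(\sigma_k,\dots,\sigma_n)$ put $\ell_\sigma(x)=\sum_{i\ge k}\sigma_i\omega^ix_i$. Fix $\omega>0$ so small that every $\ell_\sigma$ compares points of $X$ according to the lexicographic order of $(\sigma_kx_k,\dots,\sigma_nx_n)$. For a flat $F$ of depth $k-1$ meeting $B$, define the tail
$$T_\sigma(F)=\{x\in X\cap F:\ \ell_\sigma(x)<\min_{B\cap F}\ell_\sigma\}\subset A.$$
We prove the following by downward induction on $k$: *for every $\sigma$ there is a sign vector $\tilde\sigma$ such that $A\cap F$ is the union of $T_\sigma(F)$, $T_{\tilde\sigma}(F)$ and $|B\cap F|-1$ pieces.*

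For $k=n+1$ the flat is a point of $B$, and there is nothing to prove. Let $k\le n$ and write $\sigma=(\sigma_k,\sigma^0)$. Let $y_1,\dots,y_r$ be the distinct values of $x_k$ on $B\cap F$, listed so that $\sigma_ky_j$ increases, and let $F_j=F\cap\{x_k=y_j\}$. For $j=1,\dots,r$ in turn, apply the induction hypothesis to $F_j$ and $\sigma^{j-1}$, and call the resulting vector $\sigma^j$. This uses $|B\cap F|-r$ pieces.

For $j<r$, take the union of $T_{\sigma^j}(F_j)$, $T_{\sigma^j}(F_{j+1})$ and the points of $X\cap F$ with $x_k$ strictly between $y_j$ and $y_{j+1}$. This set lies in $A$. Its two tails use the same linear function, so it is a piece by Lemma 2.3(ii). We now have $|B\cap F|-1$ pieces. Every remaining point of $A\cap F$ lies in $T_\sigma(F)$ or in $T_{\tilde\sigma}(F)$, where $\tilde\sigma=(-\sigma_k,\sigma^r)$. This completes the induction.

For $F=\mathbb R^n$ both tails are pieces, by Lemma 2.2 with $I=\emptyset$. Thus $A$ is a union of $p+1$ pieces. Choosing one piece containing each point of $A$ leaves at most $\min\{m,p+1\}$ of them, and the minimum of their PCFs separates $A$ and $B$.

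For equality, put $B$ on a line, and put $A$ on the same line so that it meets $\min\{m,p+1\}$ of the intervals into which $B$ divides it. A convex set avoiding $B$ meets at most one of these intervals. ■

**Example 2.5** Let $A=\{-m^2,1,\dots,m-1\}$ and $B=\{0\}$ in $\mathbb R$. Run the algorithm of [3], always taking as vertex the largest remaining point $k$. While $k\ge1$, the function on the remaining data is $g(x)=g(0)(1-x/k)-\gamma x/k$. The subproblem minimizes the sum of $\max\{g(x)+1,0\}$ over the remaining points of $A$, subject to $g(0),\gamma\ge1$. Because of the point $-m^2$, this sum increases strictly in both parameters. Hence $g(0)=\gamma=1$, and only $k$ is removed. The algorithm takes $m$ iterations, whereas Theorem 2.4 gives at most two functions.

### 2.1 *Greedy PCF algorithm*

Let $\nu=\lfloor\log_2N\rfloor$. Call $S(a,s)$ *admissible* if $s_1,\dots,s_{n-1}\in\{1,2^{-1},\dots,2^{-\nu}\}$. No condition is placed on $s_n>0$.

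*Initialization Step:* Set $l=1$ and $A_1=A$.

*Step 1:* Among the admissible simplices $S(a,s)$ that have $a\in A_l$ and avoid $B$, choose one containing the most points of $A_l$. Let $a^l=a$ and $D_l=A_l\cap S(a,s)$. If there is no such simplex, take any $a^l\in A_l$ and $D_l=\{a^l\}$.

*Step 2:* By linear programming find $w$, $\xi\ge0$ and $\gamma\ge1$ such that the function $g_l$ of the form (1) with vertex $a^l$ satisfies
$$g_l(x)\le-1\quad\forall x\in D_l,\qquad g_l(b)\ge1\quad\forall b\in B. \tag{2}$$

*Step 3:* Set $A_{l+1}=\{x\in A_l:g_l(x)>-1\}$. If this set is empty, return $g=\min\{g_1,\dots,g_l\}$. Otherwise increase $l$ by one and return to Step 1.

System (2) is feasible by Lemma 2.3(i); in the second case of Step 1 use a sufficiently small simplex. Each iteration removes $D_l$. So for arbitrary data the algorithm strictly separates $A$ and $B$ in at most $m$ iterations, as in [3].

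For given $a,s_1,\dots,s_{n-1}$ the simplices increase with $s_n$, and the best one is found in $O(N)$ operations when $n$ is fixed. Step 1 therefore takes $O(N^2\ln^{n-1}N)$ operations.

## 3. Application to random samples with arbitrary classes

In this section $n\ge2$ and $\phi\ge1$ are fixed. The set $X=\{x^1,\dots,x^N\}$ consists of independent random points of $[0,1]^n$, each with a density bounded by $\phi$. The densities may differ from point to point and may depend on $N$. In particular, after rescaling, the model includes arbitrary data in a fixed bounded region perturbed by independent uniform noise of fixed size.

Put
$$d=n-1,\qquad\lambda=\ln N,\qquad\Lambda=\ln\ln N.$$
A quantity is called *negligible* if it is $O(\lambda^{-C})$ for every $C$.

### 3.1 *The number of iterations*

We use the following form of Suen's inequality.

**Lemma 3.1** (Janson [13, Theorem 2]) *Let $I_\alpha$ be finitely many indicator variables, each determined by a subset of a family of independent random variables. Write $\alpha\sim\alpha'$ if $\alpha\ne\alpha'$ and their subsets meet. Put*
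$$\mu_0=\sum_\alpha\mathbb EI_\alpha,\qquad \Delta=\sum_{\{\alpha,\alpha'\}:\,\alpha\sim\alpha'}\mathbb E(I_\alpha I_{\alpha'}),\qquad \delta_0=\max_\alpha\sum_{\alpha'\sim\alpha}\mathbb EI_{\alpha'}.$$
*Then $\mathbb P(\sum_\alpha I_\alpha=0)\le\exp(-\mu_0+\Delta e^{2\delta_0})$.*

The next lemma shows that Step 1 finds a large set, whatever has been removed before.

**Lemma 3.2** *Fix $0<\varepsilon<1/2$ and define*
$$\vartheta(r,p)=(1-\varepsilon)^2\,\frac r{r+p}\Big(\frac{\varepsilon r}{6\phi N}\Big)^{\varepsilon}.$$
*With probability tending to one, the following holds for all disjoint $R,J\subset X$ with $r=|R|\ge N/\Lambda^2$ and $p=|J|$. Some admissible simplex $S(a,s)$ with $a\in R$ avoids $J$ and contains more than $(d-\varepsilon)\Lambda/\ln(1/\vartheta(r,p))$ points of $R$.*

*Proof* Throughout, $N$ is large, and all estimates are uniform in $R$, $J$ and the boxes considered. The proof has five parts.

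*(a) Regular cells.* Set
$$t=\lceil\Lambda^2\rceil,\qquad h=\lceil\sqrt\Lambda\rceil,\qquad K=2^{nh},\qquad M=\lfloor\nu/(2nt)\rfloor.$$
Then $2^{-t}$ is negligible, $K=\lambda^{o(1)}$, $M=\lambda^{1-o(1)}$, and $2^h$ grows faster than every power of $\Lambda$.

A *shape* is an integer vector $(e_1,\dots,e_n)$ with $e_2,\dots,e_n\in\{t,2t,\dots,Mt\}$ and $\sum_ie_i=\nu-nh$. Necessarily $e_1>0$. Its *level* is $e_n/t$, so each level has $M^{d-1}$ shapes. The *cells* of a shape are the half-open dyadic boxes with sides $2^{-e_i}$ that partition $[0,1)^n$. Every cell has volume $V=2^{nh-\nu}<2K/N$. Dividing each of its first $d$ sides into $2^h$ equal parts splits it into *atoms* of volume $V_0=2^{h-\nu}\ge2^h/N$.

Call a cell *regular* if

- (R1) each of its atoms contains at most $2\phi NV_0$ points of $X$;
- (R2) no two of its points of $X$ lie in a common cell of another shape of the same level.

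A regular cell contains at most $4\phi K$ points.

Fix a shape, condition on one sample point, and consider the cell containing it. By the Chernoff bound, (R1) fails with probability at most $K\exp(-c2^h)$ for a constant $c>0$. Cells of different shapes intersect in volume at most $2^{-t}V$. Counting pairs of points therefore shows that (R2) fails with probability at most $2M^d(2\phi K)^22^{-t}$. Both probabilities are negligible.

Let $G_j$ be the event that, for each shape of level $j$, at most $N/\lambda$ points lie in irregular cells. Markov's inequality and a union bound over the $M^d$ shapes show that $G=\bigcap_jG_j$ has probability tending to one.

Now fix the index sets of $R$ and $J$. Write $\vartheta=\vartheta(r,p)$ and $k=\lfloor(d-\varepsilon)\Lambda/\ln(1/\vartheta)\rfloor$. Then
$$\Lambda^{-5}\le\vartheta\le(1-\varepsilon)^2,\qquad 1\le k=O(\Lambda),\qquad \vartheta^k\ge\lambda^{-d+\varepsilon}. \tag{3}$$

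In parts (b)–(d) we work under the law $\mathbb P_0$ of independent *uniform* points. Let $\mathcal F_j$ be generated by the first $d$ coordinates of all points and the first $jt$ binary digits of their last coordinates. It determines which points lie in each cell and atom of level $j$, so $G_j\in\mathcal F_j$. Given $\mathcal F_j$, the fractional parts $\zeta_x$ of $2^{jt}x_n$, $x\in X$, are independent and uniform on $[0,1)$. We condition on $\mathcal F_j$ and assume $G_j$. All choices below are made by fixed rules depending only on $\mathcal F_j$.

*(b) Boxes with evenly spread points.* For a box $U$ let $\rho(U)=|R\cap U|$ and $\mu(U)=|(R\cup J)\cap U|$. Call a cell $Q$ of level $j$ *rich* if it is regular and
$$\rho(Q)\ge(1-\varepsilon)\frac r{r+p}\,\mu(Q),\qquad \rho(Q)\ge\frac{\varepsilon rV}3 .$$
For each shape, the cells violating the first inequality contain at most $(1-\varepsilon)r$ points of $R$. Those violating the second contain at most $\varepsilon r/3$, and the irregular cells contain at most $N/\lambda\le\varepsilon r/3$. Thus the number of rich cells of level $j$ is at least
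$$M^{d-1}\frac{\varepsilon r}{12\phi K}\ge N\lambda^{d-1-o(1)}. \tag{4}$$

Let $q\ge4$ be a power of two depending only on $n$ and $\varepsilon$, to be chosen in (c). The $q^d$ *children* of a box are obtained by dividing each of its first $d$ sides into $q$ equal parts. There is $\delta>0$ with the following property. If $y,z\in\mathbb R_+^{q^d}$ both have mean $1$ and $y_i^{1+\varepsilon}\le(1+\delta)z_i$ for all $i$, then
$$|y_i-1|\le1/q,\qquad|z_i-1|\le1/q\qquad\text{for all } i. \tag{5}$$
Indeed, for $\delta=0$ strict convexity forces all $y_i=1$, and then all $z_i=1$. The assertion follows by compactness.

Define
$$\Phi(U)=\frac{\rho(U)}{\mu(U)}\Big(\frac{\rho(U)}{2\phi N\operatorname{vol}U}\Big)^\varepsilon,$$
with $\Phi(U)=0$ if $\rho(U)=0$. A rich cell $Q$ has $\Phi(Q)\ge\vartheta/(1-\varepsilon)$. If $U$ is a union of atoms of $Q$, both factors of $\Phi(U)$ are at most one, by (R1).

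Starting from $Q$, pass to a child as long as this multiplies $\Phi$ by more than $1+\delta$. During the first $\lfloor h/\log_2q\rfloor$ steps the boxes are unions of atoms. Since $\ln(1/\vartheta)=O(\ln\Lambda)=o(h)$, the process stops within this range, at a box $U$. From $\Phi(U)\ge\vartheta/(1-\varepsilon)$ we obtain
$$\frac{\rho(U)}{\mu(U)}\ge\frac\vartheta{1-\varepsilon},\qquad \rho(U)\ge2^h\Lambda^{-5/\varepsilon}. \tag{6}$$
By the stopping rule, (5) holds for $y_i=q^d\rho(U_i)/\rho(U)$ and $z_i=q^d\mu(U_i)/\mu(U)$, where the $U_i$ are the children of $U$.

*(c) One simplex in each rich cell.* By (5), the child of $U$ that is lowest in each of the first $d$ coordinates contains a point $a\in R$. For $i\le d$ let $s_i$ be half the $i$th side of $U$. It is a power of two between $2^{-\nu}$ and $1$. Put
$$\tau(x)=\max\Big\{0,\ 1-\sum_{i\le d}\frac{x_i-a_i}{s_i}\Big\}\quad\text{if } x_i\ge a_i\text{ for all } i\le d,$$
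and $\tau(x)=0$ otherwise.

The mean of $\tau$ over $U$ is $c_d=2^{-d}/(d+1)!$. Its oscillation on a child is $O(1/q)$, except on the $O(q^{d-1})$ children that meet a hyperplane $x_i=a_i$, $i\le d$. By (5), the averages of $\tau$ over $R\cap U$ and over $(R\cup J)\cap U$ are therefore both $c_d+O(1/q)$, with constants depending only on $n$.

Let $Y=((R\cup J)\cap U)\setminus\{a\}$ and put
$$W=\sum_{x\in Y}\tau(x),\qquad\beta=\frac1W\sum_{x\in Y\cap R}\tau(x),\qquad H=\frac kW.$$
Omitting $a$ changes each sum by one, while $\rho(U)\to\infty$. So for a sufficiently large fixed $q$, (6) gives $\vartheta\le\beta\le1$ and $W\ge c_d\rho(U)/2$. In particular, $H=O(\Lambda^{-C})$ for every $C$.

Set $s_n=2^{-jt}H$. The simplex $S(a,s)$ is admissible. Let $E_Q^*$ be the event that $\zeta_a<1/2$ and that $S(a,s)$ contains no point of $J$ and exactly $k$ points of $R$ other than $a$.

Given $\zeta_a<1/2$, the simplex lies in $U$. Up to null events, it contains $x\in Y$ precisely when $0\le\zeta_x-\zeta_a\le u_x$, where $u_x=H\tau(x)$. These events are conditionally independent with probabilities $u_x\le H$, and
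$$\sum_{x\in Y}u_x=k,\qquad\sum_{x\in Y\cap R}u_x=\beta k.$$
The sum of $\prod u_x$ over the $k$-element subsets of $Y\cap R$ is at least $(\beta k-kH)^k/k!$. Also $1-u\ge e^{-u-u^2}$ for $0\le u\le1/2$, and $k!\le ek(k/e)^k$. Since $kH/\beta\to0$,
$$\mathbb P_0(E_Q^*\mid\mathcal F_j)\ge\frac12\,\frac{(\beta k-kH)^k}{k!}\,e^{-k-kH}\ge\frac{\beta^k}{6k}. \tag{7}$$

We also need an upper bound when one variable $\zeta_x$ is given. Condition on $\zeta_a<1/2$ as well. Of the remaining points of $Y$, a prescribed number $k'\in\{k-1,k\}$ must enter the simplex, all from $R$. Those staying outside have total weight $\sum u$ at least $k-(k+1)H$. As $k^{k'}/k'!\le e^k$, for every $x\in X$ we get
$$\mathbb P_0(E_Q^*\mid\mathcal F_j,\zeta_x)\le\max_{k'}\frac{(\beta k)^{k'}}{k'!}\,e^{-k+(k+1)H}\le2\beta^{k-1}. \tag{8}$$

Let $E_Q\subset E_Q^*$ be the event that the first $t$ binary digits of the variables $\zeta_x$, $x\in X\cap Q$, force $E_Q^*$ whatever the later digits are. Then $E_Q\in\mathcal F_{j+1}$. On $E_Q^*\setminus E_Q$, some difference $\zeta_x-\zeta_a$ with $x\in Y$ is within $2^{1-t}$ of $0$ or of $u_x$. This has probability $O(K2^{-t})$, which is negligible. With $\pi_0=\lambda^{-d+\varepsilon/2}$, relations (3), (7) and (8) give
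$$\mathbb P_0(E_Q\mid\mathcal F_j)\ge\frac{\beta^k}{7k}\ge\pi_0,\qquad \mathbb P_0(E_Q\mid\mathcal F_j,\zeta_x)\le\Lambda^7\,\mathbb P_0(E_Q\mid\mathcal F_j). \tag{9}$$

*(d) One level.* For each rich cell $Q$, multiply the indicator of $E_Q$ by an independent Bernoulli variable so that the product $I_Q$ has conditional mean exactly $\pi_0$. Write $Q\sim Q'$ if the two cells are distinct and share a sample point. By (R2) they then share exactly one point $x$, so $I_Q$ and $I_{Q'}$ are independent given $\zeta_x$. By (9), $I_QI_{Q'}$ has conditional mean at most $\Lambda^7\pi_0^2$.

Each rich cell has at most $D=4\phi KM^{d-1}$ neighbours, and
$$\Lambda^7D\pi_0=\lambda^{-1+\varepsilon/2+o(1)}\to0.$$
In Lemma 3.1 we thus have $\delta_0=o(1)$ and $\Delta=o(\mu_0)$, while $\mu_0\ge N\lambda^{-1+\varepsilon/2-o(1)}$ by (4). Let $Z_j\in\mathcal F_{j+1}$ be the event that $G_j$ holds and no $E_Q$ of level $j$ occurs. We have shown that
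$$\mathbb P_0(Z_j\mid\mathcal F_j)\le\exp\big(-N\lambda^{-1+\varepsilon/2-o(1)}\big).$$

*(e) All levels and all sets.* If some $E_Q$ occurs, its simplex avoids $J$ and contains $k+1$ points of $R$, as required. So if $G$ holds and the assertion fails for $R,J$, then all of $Z_1,\dots,Z_M$ occur. By successive conditioning, this has $\mathbb P_0$-probability at most $\exp(-N\lambda^{\varepsilon/2-o(1)})$.

The actual law of the sample is at most $\phi^N\mathbb P_0$, and there are at most $3^N$ pairs of index sets. The probability that the lemma fails is therefore at most
$$\mathbb P(G^c)+(3\phi)^N\exp\big(-N\lambda^{\varepsilon/2-o(1)}\big)\to0.\qquad■$$

**Theorem 3.3** *Fix $n\ge2$, $\phi\ge1$ and $\eta>0$. Let $X$ consist of $N$ independent points of $[0,1]^n$ with densities bounded by $\phi$. With probability tending to one as $N\to\infty$, the following holds for every partition of $X$ into nonempty sets $A$ and $B$. The greedy PCF algorithm returns a function that is negative on $A$ and positive on $B$ after at most*
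$$\frac{\ln\binom N{|A|}+\eta N}{(n-1)\ln\ln N}$$
*iterations.*

*Proof* Assume the conclusion of Lemma 3.2, fix a partition, and put $\psi(r)=\ln(1/\vartheta(r,p))$. This function is positive and decreasing on $\{1,\dots,m\}$. We count iterations as in the usual analysis of greedy covering.

At most $N/\Lambda^2$ iterations start with $|A_l|<N/\Lambda^2$. Consider any other iteration, and let $r=|A_l|$. By Lemma 3.2 with $R=A_l$ and $J=B$, it removes $u\ge(d-\varepsilon)\Lambda/\psi(r)$ points. Hence
$$\sum_{i=r-u+1}^r\psi(i)\ge(d-\varepsilon)\Lambda.$$
These ranges of summation are disjoint for different iterations.

Since $\prod_{i=1}^m(i+p)/i=\binom Nm$ and $\sum_{i=1}^N\ln(N/i)\le N$, we have
$$\sum_{i=1}^m\psi(i)\le\ln\binom Nm+c(\varepsilon)N,\qquad c(\varepsilon)=2\ln\frac1{1-\varepsilon}+\varepsilon\ln\frac{6e\phi}\varepsilon.$$
The total number of iterations is therefore at most
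$$\frac N{\Lambda^2}+\frac{\ln\binom Nm+c(\varepsilon)N}{(d-\varepsilon)\Lambda}.$$
Now $\ln\binom Nm\le N$, and $c(\varepsilon)\to0$ as $\varepsilon\to0$. A sufficiently small $\varepsilon$ gives the theorem. ■

### 3.2 *Optimality of the bound*

The following lower bound allows arbitrary vertices and does not depend on how the functions are found.

**Theorem 3.4** *Fix $n\ge2$ and $\eta>0$. Let $x^1,\dots,x^N$ be independent and uniform on $[0,1]^n$, let $1\le m=m(N)<N$, and put $A=\{x^1,\dots,x^m\}$ and $B=X\setminus A$. With probability tending to one,*
$$L(A,B)\ge\frac{\ln\binom Nm-\eta N}{(n-1)\ln\ln N}. \tag{10}$$

*Proof* Denote the right-hand side by $L_0$. We may assume $L_0>0$, which implies $p\ge cN$ for some $c=c(\eta)>0$.

A *standard box* is a product of intervals $[j_i2^{-e_i},(j_i+2)2^{-e_i}]$ with integers $e_i\ge0$ and $0\le j_i<2^{e_i}$. Its *order* is $\sum_ie_i$. Its *parts* are obtained by dividing every side into $8n$ equal intervals. A standard box is contained in a standard box of any smaller order.

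Let $g$ be a PCF for which $C=\{x\in[0,1]^n:g(x)<0\}$ is nonempty. We claim that $C$ lies in a standard box and contains one of its parts. The function $g$ is a sum of functions of single coordinates. Let $z_i$ minimize the $i$th summand on $[0,1]$, and let the interval $P_i$ be the $i$th projection of $C$. For $y\in P_i$, the point obtained from $z$ by replacing $z_i$ with $y$ lies in $C$. Averaging $n$ such points and using convexity, we find that $C$ contains a box with sides $|P_i|/n$.

Choose $e_i$ with $2^{-e_i-1}<|P_i|\le2^{-e_i}$. Then $C$ lies in a standard box with these exponents. Its parts have sides $2^{-e_i}/(4n)<|P_i|/(2n)$, so one of them lies in $C$. This proves the claim.

Put $E=\lfloor\log_2(N/\Lambda^2)\rfloor$. Call a standard box of order less than $E$ *exceptional* if one of its parts lies in the unit cube and avoids $B$. This has probability at most $(8n)^n\exp(-c(4n)^{-n}\Lambda^2)$, which is negligible. A point lies in $O(\lambda^n)$ standard boxes of order less than $E$, and $A$ is independent of $B$. Hence, with probability tending to one, at most $N/\lambda$ points of $A$ lie in exceptional boxes.

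Let $\mathcal T$ be the family of index sets $\{i:x^i\in Q,\ g(x^i)<0\}$, where $Q$ is a standard box of order $E$ and $g$ is a PCF. There are $O(N\lambda^d)$ such boxes. Suppose that $Q$ contains $y$ sample points. Their coordinates can compare with those of the vertex $a$ in at most $(y+1)^n$ ways. Once these comparisons are fixed, the values $g(x^i)$ are linear forms in the $2n+2$ parameters $(w,\ w'a+\gamma,\ \xi,\ \xi a)$. These forms have at most $(2y+1)^{2n+2}$ sign vectors. So $Q$ contributes at most $(2y+1)^{3n+2}$ sets.

Since $y$ is binomial with mean $O(\Lambda^2)$, we get $\mathbb E|\mathcal T|=O(N\lambda^d\Lambda^{6n+4})$. Thus, with probability tending to one,
$$|\mathcal T|\le N\lambda^d\Lambda^{6n+5}. \tag{11}$$

Let $\mathcal U$ consist of the unions of at most $L_0$ members of $\mathcal T$ and at most $N/\lambda$ further indices. Put $b=\lambda^d\Lambda^{6n+6}$. Under (11), and because $L_0\le N/\Lambda$,
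$$\sum_{i\le L_0}\binom{|\mathcal T|}i\le b^{L_0}(1+1/b)^{|\mathcal T|}\le\exp\big(d\Lambda L_0+o(N)\big).$$
The further indices can be chosen in $e^{o(N)}$ ways. Therefore $|\mathcal U|\le\binom Nm e^{-\eta N+o(N)}$ under (11). The definition of $\mathcal U$ and the event (11) are symmetric in the sample points. It follows that the probability that (11) holds and $\{1,\dots,m\}\in\mathcal U$ is at most $e^{-\eta N+o(N)}$.

Finally, suppose that at most $L_0$ PCFs separate $A$ and $B$. Their sets $C$ cover $A$ and avoid $B$. By the claim, each nonempty one lies in an exceptional box or in a standard box of order $E$. If at most $N/\lambda$ points of $A$ lie in exceptional boxes, this gives $\{1,\dots,m\}\in\mathcal U$. Hence $\mathbb P(L(A,B)\le L_0)\to0$. ■

**Corollary 3.5** *Let $n\ge2$ be fixed, and let the $N$ points be independent and uniform on $[0,1]^n$. Then, in probability:*

(i) *the maximum of $L(A,B)$ over all partitions of the sample, and the maximum number of iterations of the greedy PCF algorithm, are both*
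$$\Big(\frac{\ln2}{n-1}+o(1)\Big)\frac N{\ln\ln N};$$

(ii) *if $A$ consists of the first $m$ points and $m/N\to\theta\in(0,1)$, the number of iterations is $(1+o(1))L(A,B)$.*

*Proof* The number of iterations is at least $L(A,B)$. For (i), use Theorem 3.3 with $\binom Nm\le2^N$, and Theorem 3.4 with $m=\lfloor N/2\rfloor$. For (ii), use both theorems and note that $N^{-1}\ln\binom Nm$ has a positive limit. ■

## 4. Conclusions

The number of convex PCFs needed for strict separation has been determined in two settings. For arbitrary data and unrestricted vertices, the worst case is exactly $\min\{m,p+1\}$. For independent points with uniformly bounded densities on a cube of fixed dimension $n\ge2$, a greedy algorithm with vertices at data points separates all partitions in $O(N/\ln\ln N)$ iterations with high probability. Its leading constant is optimal for uniform points.

The second result is asymptotic, and $\ln\ln N$ grows slowly, so it makes no claim about running times on benchmark data or about test accuracy. Bounds for dimensions growing with $N$, and the corresponding questions for the Euclidean norm, are left for further study.
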